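# Optimal Values and Hidden Structure in Separable Geometric Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex geometric program built from a subspace and $N$ functions of one variable is perturbed by two parameters. Suppose that its saddle point is nondegenerate, that no two terms have arguments with parallel sensitivities, and that each term is smooth and violates, at the saddle point, one algebraic differential equation depending only on $N$. Then finitely many derivatives of the optimal value determine the subspace, up to order and scale of the coordinates, and the division of the terms into objective, constraint and perspective blocks. This uniqueness holds among all smooth nondegenerate separable programs with at most $N$ terms.

**Key words:** Generalized geometric programming, optimal value function, saddle points, Kuhn-Tucker vectors, minimal formulations, nonlinear networks.

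## 1. Introduction

Generalized geometric programming [1, 2] writes an optimization problem as a collection of simple functions joined by linear conditions. In Peterson's saddle-point theory [1] each function has one of three roles: it belongs to the objective, it defines a constraint, or it enters through its perspective. The geometric Lagrangian, the P vectors and the dual problem are all constructed from this description.

It is therefore basic to ask whether the description is intrinsic. Could different linear conditions, different functions and different roles give the same optimal values, perhaps with fewer terms? For quadratic functions they can. We show that, under the following hypotheses, they cannot.

Consider a convex program with $N$ terms, each a smooth function of one variable, whose linear conditions are translated by two parameters. Assume that its saddle point is nondegenerate and that the arguments of different terms respond to the parameters in different directions. Assume also that each term violates, at the saddle point, one algebraic differential equation that depends only on $N$. Theorem 3 compares this program with every smooth nondegenerate separable program having at most $N$ terms.

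- If the optimal values agree to a certain finite order at one point, the programs have the same number of terms, the same blocks in the same roles, and the same linear conditions up to order and scale.
- If the optimal values agree on a neighborhood, the Kuhn-Tucker vectors also agree up to constant factors, although the right-hand sides of the nonlinear constraints were never perturbed. Under a further linear-algebraic condition, the terms agree locally up to affine changes.

Two parameters suffice for every $N$. In the unconstrained case, Theorem 2 identifies exactly which linear structures generically satisfy the hypothesis on directions, and shows that all others can be shortened. One consequence concerns networks with generic smooth convex arc costs. If joining three terminals to a new node gives a simple 3-connected graph, then the response at those terminals determines the graph among smooth nondegenerate networks with no more arcs.

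The statement resembles Kalman's uniqueness theorem for minimal linear systems [3]. For circular planar networks, recovery from boundary data is treated in [4] for linear conductors and in [5] for nonlinear ones. Those results cover all conductors and need a number of terminals that grows with the network. Identifiability of neural networks with a known activation function is studied in [6, 7]. The closest result appears to be [8], where the functions are unknown too. It treats explicit superpositions with one hidden layer under a weaker, explicit nonlinearity condition, but uses more than twice as many inputs as hidden nodes.

Our use of Lie derivatives on Kähler differentials comes from Ax [9]. The connection between superpositions and algebraic differential equations goes back to Hilbert and Ostrowski [10]. The elimination of an unknown function by differentiating along its level curves goes back to Abel.

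The proof gives no bound on the order of the exceptional differential equation. In particular, it does not show that exponentials or pure powers avoid that equation. Generic polynomials of high degree do, and so does $\log\Gamma$.

Section 2 presents the unconstrained case and uses standard facts about matroids [11]. Section 3 treats the constrained case and contains the main proof. It uses elementary properties of Kähler differentials and Łoś's theorem on ultraproducts [12].

## 2. The unconstrained case

Let $f_1,\dots,f_N$ be closed proper convex functions on the real line, called *terms*. Let $X$ be a subspace of $E_N$ and $M$ an $N\times2$ matrix, and put

$$Y=X^\perp,\qquad Z=X+\operatorname{range}M .$$

Vectors are multiplied componentwise. For a set $S$ of indices, $z|S$ is the vector that agrees with $z$ on $S$ and vanishes elsewhere. All objects belonging to a second program carry hats.

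**PROBLEM $\mathcal A(u)$.** *Given $u\in E_2$, determine*

$$\varphi(u)=\inf\Big\{\sum_k f_k(x_k)\ \Big|\ x\in X+Mu\Big\}.$$

For differentiable terms, the extremality conditions of [1] become

$$x\in X+Mu,\qquad y\in Y,\qquad y_k=f_k'(x_k).$$

**DEFINITION.** Let $r\ge2$. The program is *$C^r$-regular* at $u^\circ$ if these conditions have a solution for $u=u^\circ$ near which each $f_k$ is $C^r$ with $f_k''>0$. The solution then extends to a $C^{r-1}$ function of $u$. The program is *separated* at $u^\circ$ if the gradients $\nabla x_k(u^\circ)$ are pairwise linearly independent.

**DEFINITION.** Term $k$ is *rigid* if, on each of the spaces $Z$ and $Y$, the square of the $k$th coordinate is not a linear combination of the squares of the other coordinates.

### 2.1. Uniqueness

For a polynomial $Q$ in $r-2$ variables, write

$$Q[f](s)=Q\big(f'''(s),\dots,f^{(r)}(s)\big).$$

**Theorem 1.** *For each $N\ge2$ there are an integer $r\ge3$ and a nonzero polynomial $Q$ with the following property. Let $\mathcal A$ have $N$ terms, be $C^r$-regular and separated at $u^\circ$, and satisfy $Q[f_k](x_k(u^\circ))\ne0$ for every $k$. Let $\hat{\mathcal A}$ have at most $N$ terms and be $C^r$-regular at $u^\circ$.*

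*If $\varphi$ and $\hat\varphi$ agree to order $r$ at $u^\circ$, then $\hat{\mathcal A}$ has $N$ terms. After these are renumbered, there is a vector $a$ with no zero component such that*

$$\hat X+\hat Mu=a(X+Mu)\qquad\text{for all }u.$$

*If $\varphi=\hat\varphi$ near $u^\circ$, then for each rigid term there are also constants $\sigma_k,\tau_k,\gamma_k$ such that, near $u^\circ$ and $x_k(u^\circ)$ respectively,*

$$\hat x_k=a_kx_k+\sigma_k,\qquad \hat f_k(a_ks+\sigma_k)=f_k(s)+\tau_ks+\gamma_k .$$

Proof. This is the case $I=J=\emptyset$ of Theorem 3 below. q.e.d.

Simple examples explain the hypotheses. One parameter cannot suffice, since a convex function of one variable is the value of a one-term program. Quadratic terms must be excluded when $N\ge3$, since they make $\varphi$ a sum of two quadratics in one variable each. Larger formulations always exist, since a term can be split into halves. Finally, if $\sum c_kz_k^2=0$ on $Z$, then $\varepsilon c_ks^2$ can be added locally to each $f_k$ without changing $\varphi$. A relation on $Y$ permits the same change in the conjugates.

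### 2.2. Separation

Let $X_S$ consist of the vectors of $X$ supported in $S$. The number

$$\rho(S)=\dim (Z|S)-\dim X_S$$

counts the variables through which the terms in $S$ interact with the other terms and the parameters.

**Theorem 2.** *Let $\mathcal A$ have $N\ge2$ terms and be $C^r$-regular at $u^\circ$.*

*(1) If $\rho(S)\ge2$ whenever $|S|\ge2$, then there is a nonzero polynomial $\Delta$, depending only on $X$ and $M$, such that $\mathcal A$ is separated at $u^\circ$ whenever $\Delta(f_1'',\dots,f_N'')\neq0$ there.*

*(2) Otherwise, some $C^r$-regular program with fewer terms has the same optimal values near $u^\circ$.*

Proof. Let the $m$ columns of $B$ be a basis of $X$, and let $H=\operatorname{diag}(f_k'')$. Fix a pair $R$ of indices, and use subscripts to select rows. Differentiating the extremality conditions gives

$$\partial x/\partial u=M-B(B^THB)^{-1}B^THM .$$

The Schur complement and Cauchy-Binet formulas therefore give

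$$\det(B^THB)\det\frac{\partial x_R}{\partial u}
=\det\begin{pmatrix}B^THB&B^THM\\ B_R&M_R\end{pmatrix}
=\sum_C\pm\det B_C\,\det[B\ M]_{C\cup R}\prod_{k\in C}f_k'',$$

where $C$ ranges over the $m$-element sets disjoint from $R$.

Under the hypothesis of (1), the rows $R$ of $[B\ M]$ are independent. The displayed polynomial is thus nonzero if two matroids on the complement of $R$ have a common independent set of size $m$. They are the row matroid of $B$, and the row matroid of $[B\ M]$ with $R$ contracted. Edmonds' intersection theorem [11] says that the largest such set has size

$$\min_{S\supseteq R}\big[\dim(X|S^c)+\dim(Z|S)-2\big]=m-2+\min_{S\supseteq R}\rho(S)\ge m .$$

Multiplying the polynomials for all pairs $R$ proves (1).

Suppose that $|S|\ge2$ and $\rho(S)=1$, and write $Z|S=X_S\oplus\mathbb Re$. Replace the terms in $S$ by the closure of

$$f(\zeta)=\inf\Big\{\sum_{k\in S}f_k(x_k)\ \Big|\ x\in X_S+\zeta e\Big\}.$$

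The coordinate $\zeta$ is linear on $Z$ and $X_S\subseteq X$, so this partial minimization gives a program with the same optimal values near $u^\circ$. By the implicit function theorem, $f$ is $C^r$ with $f''>0$ near the optimal $\zeta$. If $\rho(S)=0$, the terms in $S$ contribute a constant, which can be carried by one term whose argument is fixed at zero. q.e.d.

A *network* is a connected directed graph with three labeled terminals and a convex cost on each arc. Here $X$ is the space of circulations, and $Mu$ is a flow with supplies $u_1,u_2,-u_1-u_2$ at the terminals. The *augmented graph* has one extra node, joined to the three terminals.

**Corollary 2A.** *Let a network with $N$ arcs have a simple 3-connected augmented graph. Then case (1) of Theorem 2 applies. Suppose that the network is $C^r$-regular at $u^\circ$, and that $\Delta$ and all the $Q[f_k]$ are nonzero there, with $r,Q$ as in Theorem 1.*

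*Every network with at most $N$ arcs that is $C^r$-regular at $u^\circ$ and has the same optimal cost to order $r$ there has the same undirected graph, with the same terminals. If the optimal costs agree near $u^\circ$, then corresponding arc costs agree locally up to orientation, translation of the argument, and addition of an affine function.*

Proof. The function $\rho$ is the connectivity function of the cycle matroid of the augmented graph. That matroid is 3-connected [11], and the complement of $S$ contains the three extra edges. Hence $\rho(S)\ge2$ for $|S|\ge2$, and Theorem 1 applies.

The circulation spaces of the two augmented graphs consequently differ by a scaling that fixes the extra edges, so the graphs have the same cycles. By Whitney's theorem [11], a cycle-preserving edge bijection from a simple 3-connected graph onto a connected graph is induced by a graph isomorphism. This isomorphism fixes the extra edges, and hence the terminals. Each arc lies on a cycle through the extra node, so $a_k=\pm1$.

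It remains to check that every arc $k$ is rigid. The vectors of $Y$ are potential differences, and the product of the potentials at the ends of $k$ occurs only in $y_k^2$. By Menger's theorem, the augmented graph has two cycles whose only common edge is $k$. They give $z,z^*\in Z$ with $z_kz_k^*\ne0$ and $z_lz_l^*=0$ for $l\ne k$. Polarization now excludes a relation on $Z$ involving $z_k^2$. q.e.d.

## 3. The constrained case

Partition the terms into an *objective block* $[0]$, possibly empty, *constraint blocks* $[i]$ for $i\in I$, and *perspective blocks* $[j]$ for $j\in J$. Blocks of the last two kinds are nonempty and are called *weighted*. Let $x^b$ be the subvector of $x$ belonging to block $[b]$, and put $g_b(x^b)=\sum_{k\in[b]}f_k(x_k)$.

**PROBLEM $A(u)$.** *Given $u\in E_2$, determine*

$$\varphi(u)=\inf\Big\{g_0(x^0)+\sum_J g_j^+(x^j,\kappa_j)\ \Big|\ x\in X+Mu,\ \kappa\ge0,\ g_i(x^i)\le0\text{ for }i\in I\Big\}.$$

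As in [1], $g_j^+(x^j,\kappa_j)=\kappa_jg_j(x^j/\kappa_j)$ for $\kappa_j>0$, and $g_j^+(\cdot,0)$ is the recession function of $g_j$.

### 3.1. Saddle points

Let $\lambda_i$ be the multiplier of constraint $i$. Put $\alpha_k=\kappa_j$ for $k\in[j]$, and $\alpha_k=1$ outside the perspective blocks. Put $\beta_k=\lambda_i$ for $k\in[i]$, and $\beta_k=1$ outside the constraint blocks. The *weight* of term $k$ is $w_k=\alpha_k\beta_k$. Denote its argument by $s_k$, and put

$$t_k=f_k(s_k),\qquad p_k=f_k'(s_k).$$

For positive $\lambda$ and $\kappa$, the extremality conditions of [1] read

$$x=\alpha s\in X+Mu,\qquad y=\beta p\in Y,\tag{1}$$

$$\sum_{[i]}t_k=0\quad(i\in I),\qquad \sum_{[j]}(t_k-s_kp_k)=0\quad(j\in J).\tag{2}$$

Since $\langle\cdot,y\rangle$ is constant on $X+Mu$, Lemma 5a of [1] shows that every solution is optimal. Thus

$$\varphi=\sum_kw_kt_k .\tag{3}$$

The pair $(y,\lambda)$ is a P vector, and $\lambda$ is a Kuhn-Tucker vector.

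Conditions (1) and (2) form a square system in $(s,\lambda,\kappa)$. Its homogeneous linearization, in unknowns $(\zeta,\delta\lambda,\delta\kappa)$, is

$$\alpha\zeta+s\,\delta\alpha\in X,\qquad \beta f''\zeta+p\,\delta\beta\in Y,\qquad \sum_{[i]}p_k\zeta_k=0,\qquad \sum_{[j]}s_kf_k''\zeta_k=0.\tag{4}$$

**DEFINITION.** The program is *$C^r$-regular* at $u^\circ$ if (1) and (2) have a solution there with the following properties:

- all $\lambda_i$ and $\kappa_j$ are positive;
- each $f_k$ is $C^r$ near $s_k$, with $f_k''>0$;
- the vectors $y|[i]$ are independent modulo $Y$, and the vectors $x|[j]$ are independent modulo $X$.

Pairing the first two vectors in (4) gives $\sum w_kf_k''\zeta_k^2=0$. For a regular program, (4) therefore has only the zero solution, and $(s,\lambda,\kappa)$ is a $C^{r-1}$ function of $u$. Differentiating (3) gives $\nabla\varphi=M^Ty$, so $\varphi$ is $C^r$. We call the program *separated* at $u^\circ$ if the gradients $\nabla s_k(u^\circ)$ are pairwise linearly independent. Rigid terms are defined as before.

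These conditions can hold with all three roles present. Take three consecutive blocks of three terms, one of each kind. Let $s=(1,-2,1)$ on each block, let $X=\mathbb Rs$, and let row $k$ of $M$ be $(1,k)$. At $u^\circ=0$ take $\lambda=\kappa=1$, $t=0$ and $f''=1$, and let $p$ equal $-s$, $s$ and $0$ on the objective, constraint and perspective blocks respectively. The program is regular and $\nabla s_k=(1,k)$, whatever the higher derivatives of its terms.

**Theorem 3.** *For each $N\ge2$ there are an integer $r\ge3$ and a nonzero polynomial $Q$ with integer coefficients, depending only on $N$, with the following property. Let $A$ have $N$ terms, be $C^r$-regular and separated at $u^\circ$, and satisfy*

$$Q[f_k]\big(s_k(u^\circ)\big)\ne0\qquad\text{for every }k.$$

*Let $\hat A$ have at most $N$ terms and be $C^r$-regular at $u^\circ$.*

*If $\varphi$ and $\hat\varphi$ agree to order $r$ at $u^\circ$, then $\hat A$ has $N$ terms, and they can be numbered so that*

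*(i) the two programs have the same blocks, each in the same role;*

*(ii) $\hat X+\hat Mu=a(X+Mu)$ for all $u$, where $a$ is a constant vector with no zero component.*

*If $\varphi=\hat\varphi$ near $u^\circ$, then near $u^\circ$ it is also true that*

*(iii) each ratio $\mu_k=w_k/\hat w_k$ is constant, and $\hat s_k$ is an invertible function of $s_k$;*

*(iv) for each rigid term, with $m_k=a_k\alpha_k/\hat\alpha_k$ and suitable constants $\sigma_k,\tau_k,\gamma_k$,*

$$\hat s_k=m_ks_k+\sigma_k,\qquad \hat f_k(m_ks+\sigma_k)=\mu_kf_k(s)+\tau_ks+\gamma_k\quad\text{for }s\text{ near }s_k(u^\circ).$$

Neither separation nor any condition involving $Q$ is imposed on $\hat A$. The proof occupies sections 3.2 and 3.3.

**Corollary 3A.** *In Theorem 3, suppose that $\varphi=\hat\varphi$ near $u^\circ$. Then (i) and (ii) remain true if the condition on $Q$ is replaced by the following one: each $f_k$ is analytic near $s_k(u^\circ)$, and $Q[f_k]$ does not vanish identically there. This condition holds for $\log\Gamma$, and for polynomials of any fixed degree at least $r$ whose coefficients lie outside an algebraic hypersurface.*

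Proof. Each $s_k$ has nonzero gradient, so there are points arbitrarily near $u^\circ$ at which no $Q[f_k](s_k)$ vanishes. Apply Theorem 3 at one of them. Hölder [13] proved that $\Gamma$ satisfies no algebraic differential equation, which gives the assertion about $\log\Gamma$. For a polynomial $f$ it suffices that $Q[f](0)\ne0$. q.e.d.

### 3.2. Formal programs

Let $\Bbbk$ be a field of characteristic zero.

**DEFINITION.** A *formal program* over $\Bbbk$ consists of blocks, a subspace $X\subseteq\Bbbk^N$, a matrix $M$ over $\Bbbk$, series $f_k\in\Bbbk[[s-s_k^\circ]]$, and a solution of (1) and (2) in $\Bbbk[[u-u^\circ]]$ with $s_k(u^\circ)=s_k^\circ$. At $u^\circ$ we require that all $w_k$ and $f_k''$ be nonzero and that (4) have only the zero solution. The value $\varphi$ is defined by (3). Separation and rigidity have the same meanings as before.

**Theorem 4.** *Let $A$ be a separated formal program with $N\ge2$ terms. Suppose, for each $k$ separately, that the elements $f_k^{(n)}(s_k^\circ)$, $n\ge3$, are algebraically independent over $\mathbb Q$. Let $\hat A$ be a formal program with at most $N$ terms and with $\hat\varphi=\varphi$.*

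*Then $\hat A$ has $N$ terms, and after renumbering, (i) and (ii) of Theorem 3 hold with $a\in\Bbbk^N$. Moreover, $\mu_k=w_k/\hat w_k\in\Bbbk$, and $\nabla\hat s_k(u^\circ)$ is a nonzero multiple of $\nabla s_k(u^\circ)$. For each rigid term,*

$$\nabla\hat s_k=m_k\nabla s_k,\qquad m_k\nabla\hat p_k=\mu_k\nabla p_k,\qquad m_k=a_k\alpha_k/\hat\alpha_k\in\Bbbk .$$

Proof. Let $F$ be the fraction field of $\Bbbk[[u-u^\circ]]$. Its elements with zero gradient are those of $\Bbbk$. In this proof all spans are taken over $F$, and $X,Y,Z$ also denote their spans in $F^N$.

Let $d:F\to\Omega$ be the universal derivation into the Kähler differentials of $F$ over $\Bbbk$. Algebraically independent elements have linearly independent differentials. In particular, $d$ need not obey the chain rule for a power series, and the proof rests on this failure.

Each derivation $D\in\mathcal D=F\partial_1+F\partial_2$ defines a linear functional $da\mapsto Da$ on $\Omega$. It also defines an additive operator $L_D$, the Lie derivative [9], with

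$$L_D(a\,db)=(Da)\,db+a\,d(Db).$$

A subspace is *stable* if every $L_D$ preserves it.

For nonconstant $s\in F$, let $F_s$ be the field of those $a$ for which $\nabla a=\dot a\nabla s$ with some $\dot a\in F$. Equality of mixed partial derivatives shows that $\dot a\in F_s$. Put

$$\theta_s(a)=da-\dot a\,ds .$$

The functionals defined by $\mathcal D$ annihilate these forms, and direct calculation gives

$$L_D\theta_s(a)=(Ds)\,\theta_s(\dot a).\tag{5}$$

Hence the span $\mathcal C_s$ of the forms $\theta_s(a)$ is stable.

Call two nonconstant elements *equivalent* if their gradients are proportional. If $b$ is equivalent to $s$, then $F_b=F_s$ and $\theta_b(a)=\theta_s(a)-(\dot a/\dot b)\theta_s(b)$. Thus $\mathcal C_s$ depends only on the class of $s$.

Write $F_k=F_{s_k}$, and for either program put

$$\omega_k^n=d\big(f_k^{(n)}(s_k)\big)-f_k^{(n+1)}(s_k)\,ds_k,\qquad n\ge0 .$$

These forms vanish if $s_k$ is constant. Otherwise they lie in $\mathcal C_{s_k}$ and satisfy $L_D\omega_k^n=(Ds_k)\omega_k^{n+1}$.

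Six lemmas are needed.

**Lemma 4a.** *For each term $k$ of $A$, the forms $\omega_k^n$, $n\ge0$, are linearly independent.*

Proof. Substitution of $s_k$ into power series is injective. It therefore suffices to show that $f=f_k$ satisfies no nontrivial polynomial equation $P(s-s_k^\circ,f,\dots,f^{(n)})=0$ over $\Bbbk$.

Suppose that it does, and choose $P$ of least total degree. Some $\partial P/\partial f^{(q)}$ is then nonzero along $f$. Let $\Bbbk_0$ be the field generated by the coefficients of $P$. Applying a $\Bbbk_0$-derivation of $\Bbbk$ to the coefficients of $f$ produces a series $h$ satisfying

$$\sum_q\frac{\partial P}{\partial f^{(q)}}\,h^{(q)}=0 .$$

The solutions of this nonzero linear equation form a finite-dimensional $\Bbbk$-space. But infinitely many coefficients of $f$ are algebraically independent over the finitely generated field $\Bbbk_0$, and a derivation can be prescribed freely on them. This is a contradiction.

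Let $\mathcal C_1,\mathcal C_2,\dots$ be the finitely many spaces belonging to the distinct classes of the nonconstant $s_k$ and $\hat s_l$. By separation, we may number them so that $\mathcal C_k$ belongs to $s_k$ for $k\le N$.

**Lemma 4b.** *There is a stable subspace $\mathcal T\subseteq\sum\mathcal C_\nu$ such that*

*(1) all the forms $\omega_k^n$ of $A$ are jointly independent modulo $\mathcal T$;*

*(2) if $\psi_\nu\in\mathcal C_\nu$ and $\sum\psi_\nu\in\mathcal T$, then every $\psi_\nu\in\mathcal T$.*

Proof. Let $\mathcal W_k$ be the span of the $\omega_k^n$, and let $\mathcal W=\sum\mathcal W_k$. By Zorn's lemma, choose a maximal stable subspace $\mathcal T$ of $\sum\mathcal C_\nu$ with $\mathcal T\cap\mathcal W=0$. We first prove the following statement.

$(*)$ If $\psi_\nu\in\mathcal C_\nu$, $\sum\psi_\nu\in\mathcal T$, and $\psi_k\in\mathcal W_k$ for some $k\le N$, then $\psi_k=0$.

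For $\nu\ne k$, choose a nonzero $D\in\mathcal D$ annihilating the elements of class $\nu$. Then $Ds_k\ne0$. By (5), all the iterates $L_D^n\psi_\nu$ lie in one finite-dimensional space. Some operator

$$L_D^n+c_1L_D^{n-1}+\dots+c_n,\qquad c_q\in F,$$

therefore annihilates $\psi_\nu$. This operator preserves every stable subspace. It is injective on $\mathcal W_k$ by Lemma 4a, because it turns a leading term $c\,\omega_k^q$ into $c(Ds_k)^n\omega_k^{q+n}$. Eliminating the components $\nu\ne k$ one after another would thus turn a nonzero $\psi_k$ into a nonzero element of $\mathcal T\cap\mathcal W_k$. This proves $(*)$, and (1) follows.

Modulo $\mathcal T$, consider the intersection of $\mathcal C_\nu$ with the sum of the other spaces. It is stable. If it is nonzero, maximality of $\mathcal T$ implies that it contains a nonzero element $\sum\psi_k$ with $\psi_k\in\mathcal W_k$. Membership in $\mathcal C_\nu$ and $(*)$ give $\psi_k=0$ for $k\ne\nu$. Membership in the other sum gives $\psi_\nu=0$ when $\nu\le N$. This contradiction proves (2).

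From now on, all forms are taken modulo $\mathcal T$. For either program, and for each of its weighted blocks $B$, define

$$\omega_B=\sum_{k\in B}\omega_k^0,\qquad \xi_k=\alpha_k\,ds_k=dx_k-s_k\,d\alpha_k,\qquad \eta_k=\beta_k\,dp_k=dy_k-p_k\,d\beta_k .$$

Let $\Theta$ be spanned by $du_1,du_2$ and all the $\omega_k^0,\omega_k^1$. Let $\Theta_*$ be spanned by $du_1,du_2$ and all the $\omega_k^1,\omega_B$. Finally, put

$$\Theta_k=\operatorname{span}(ds_k,dp_k,dt_k)=\operatorname{span}(ds_k,\omega_k^0,\omega_k^1).$$

For a linear functional $\delta$ on $\Theta$ and an element $a$ with $da\in\Theta$, we abbreviate $\delta(da)$ to $\delta a$.

**Lemma 4c.** *For either program, $ds_k$ and $dw_k$ lie in $\Theta_*$. Moreover, $\nabla\varphi=M^Ty$ and*

$$d\varphi-\langle\nabla\varphi,du\rangle=\sum_kw_k\omega_k^0,\tag{6}$$

$$\lambda_i\omega_{[i]}=-\langle y|[i],\xi\rangle,\qquad \kappa_j\omega_{[j]}=\langle x|[j],\eta\rangle .\tag{7}$$

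*Suppose that the listed generators of $\Theta$ are independent. Then a functional on $\Theta$ can be given arbitrary values $\delta u,\delta\lambda,\delta\kappa$, arbitrary values $\delta x\in X+M\delta u$ and $\delta y\in Y$, and any values on the $\omega_k^0$ that are consistent with (7).*

Proof. Apply $d$ to (1) and (2), using $dt_k=p_kds_k+\omega_k^0$ and $dp_k=f_k''ds_k+\omega_k^1$. Equations (2) give (7). The whole system has the nonsingular matrix of (4), with right-hand sides in $\Theta_*$. This proves the first assertion.

From (2) and (3),

$$d\varphi=\sum_kw_k\omega_k^0+\sum_kw_kp_k\,ds_k+\sum_Jd\kappa_j\sum_{[j]}s_kp_k=\sum_kw_k\omega_k^0+\langle y,dx\rangle .$$

Here $\langle y,dx\rangle=\langle M^Ty,du\rangle$ by (1). Applying the functionals $\partial_1,\partial_2$ gives $\nabla\varphi=M^Ty$, and hence (6).

For the last assertion, the prescribed values determine $\delta s$ and $\delta p$ through $x=\alpha s$ and $y=\beta p$. Define the functional on the generators, giving $\omega_k^1$ the value $\delta p_k-f_k''\delta s_k$. Its values on $(ds,d\lambda,d\kappa)$ solve the same nonsingular system as the prescribed values, so the two agree.

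Let $K$ be the span of the vectors $x|[j]$, and $\Lambda$ the span of the vectors $y|[i]$. Define

$$\tilde X=(X+K)\cap\Lambda^\perp,\qquad \tilde Z=(Z+K)\cap\Lambda^\perp .$$

Because $K\perp\Lambda$, we have $\tilde X^\perp=(Y+\Lambda)\cap K^\perp$.

**Lemma 4d.** *For a formal program in which no $s_k$ is constant, $\tilde Z|S\subseteq\tilde X$ implies $S=\emptyset$.*

Proof. Restriction to $S$ preserves $\tilde X$, and therefore also $\tilde X^\perp$. For $D\in\mathcal D$, differentiating (1) and (2) shows that $\alpha Ds\in\tilde Z$ and $\beta f''Ds\in\tilde X^\perp$. Thus $\zeta=(Ds)|S$ satisfies $\alpha\zeta\in\tilde X$ and $\beta f''\zeta\in\tilde X^\perp$. These are the equations (4) for suitable $\delta\lambda$ and $\delta\kappa$. Hence $\zeta=0$ for every $D$, which forces $S=\emptyset$.

**Lemma 4e.** *The program $\hat A$ has $N$ terms, which can be numbered so that $\hat s_k$ is equivalent to $s_k$. Write $\nabla\hat s_k=q_k\nabla s_k$. Then $\mu_k\in F_k$ and*

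$$\hat\omega_k^0=\mu_k\omega_k^0,\qquad q_k\hat\omega_k^1=\dot\mu_k\omega_k^0+\mu_k\omega_k^1 .\tag{8}$$

*Furthermore, $\hat\Theta=\Theta$, both lists of generators are independent, $\hat\Theta_k=\Theta_k$, and $d\mu_k\in\Theta_k$.*

Proof. By (6), $\sum w_k\omega_k^0=\sum\hat w_l\hat\omega_l^0$. Lemma 4b separates this equation by classes. Since $w_k\omega_k^0\ne0$, the class of each $s_k$ contains some $\hat s_l$. There are $N$ such classes and at most $N$ terms in $\hat A$, so the correspondence is a bijection. This gives the first equation of (8).

Apply $L_D$ to that equation. A nonzero $D$ with $Ds_k=0$ gives $D\mu_k=0$, so $\mu_k\in F_k$. A $D$ with $Ds_k\ne0$ gives the second equation of (8). The generators of $\Theta$ are independent by Lemma 4b, together with the fact that $\partial_1,\partial_2$ annihilate $\mathcal T$ and every $\omega_k^n$. By (8), the hatted generators form another basis of $\Theta$.

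Now suppose that $b\in F_k$ and $db\in\Theta$. Then $\theta_{s_k}(b)\in\Theta$, and it has no $du$ component because $\partial_1,\partial_2$ annihilate it. Lemma 4b shows that

$$\theta_{s_k}(b)\in\operatorname{span}(\omega_k^0,\omega_k^1).\tag{9}$$

By Lemma 4c, this applies to $b=\hat s_k$ and to $b=\mu_k$. The remaining assertions follow.

**Lemma 4f.** *The programs have the same objective block and the same weighted blocks, and $\mu_k\in\Bbbk$.*

Proof. By Lemma 4e, the following arguments apply with the two programs in either order. All $s_k$ and $p_k$ are nonconstant, so $x_ky_k\ne0$. Each weighted block has at least two terms, since otherwise (2) would give $p_k\nabla s_k=0$ or $s_k\nabla p_k=0$.

Let $B$ be a weighted block of $A$. Call a functional *internal to $B$* if it annihilates $du$, $dx$ and $dy$, and also $dw_l$ and $\omega_l^0$ for $l\notin B$. It then annihilates $\Theta_l$ for $l\notin B$.

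For $k\in B$, the space $\Theta_k+F\,dw_k$ is spanned by $dx_k,dy_k,dw_k,\omega_k^0$. Lemma 4c allows all four values to be prescribed, so these forms are a basis. It also shows that internal functionals take arbitrary values on the last two. Consequently:

(a) $dw_k\notin\Theta_k$.

(b) An element of $\Theta_k+F\,dw_k$ that is annihilated by all functionals internal to $B$ lies in $F\,dx_k+F\,dy_k$.

(c) The intersection of $\Theta_k$ with $F\,dx_k+F\,dy_k$ is $F\,dx_k$ for a constraint block, and $F\,dy_k$ for a perspective block.

Since $d\mu_k\in\Theta_k$, we have $d\hat w_k/\hat w_k-dw_k/w_k\in\Theta_k$. By (a), $d\hat w_k\notin\Theta_k$ for $k\in B$, so $k$ lies in a weighted block of $\hat A$. By symmetry, the objective blocks agree.

Call a weighted block of one program *split* if it is not contained in a block of the other. Suppose that $C$ is a split block of $\hat A$, with weight $\hat w$. For each $k\in C$, some $l\in C$ lies in a different block of $A$. As $d\hat w\in\Theta_l+F\,dw_l$, statement (b) gives

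$$d\hat w=U_k\,dx_k+V_k\,dy_k\qquad(k\in C).$$

By (c), $V_k\ne0$ if $k$ is a constraint term of $A$, and $U_k\ne0$ if it is a perspective term.

The values $\delta x\in Z$ and $\delta y\in Y$ can be chosen independently. Hence $Y|C$ has dimension one if $C$ contains a constraint term of $A$, and otherwise $Z|C$ has dimension one. If two terms of $C$ lay in one block of $A$, their slopes $p_k$ or their arguments $s_k$ would therefore have a constant ratio, contrary to separation. Thus a split block meets each block of the other program in at most one term.

Differentiating equation (2) of $\hat A$ for $C$ gives $\sum_{k\in C}\psi_k=0$ with nonzero $\psi_k\in\Theta_k$. Each $\psi_k$ is annihilated by the functionals internal to its block of $A$, because all the other summands are. By (b) and (c), $\psi_k=n_k\,dx_k$ for constraint terms and $\psi_k=n_k\,dy_k$ for perspective terms, with $n_k\neq0$. There are two cases.

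- If $C$ contains constraint terms, their coefficients $n_k$ form a nonzero vector of $Z^\perp\subseteq Y$ supported in $C$. This vector spans $Y|C$. Thus $Y|C\subseteq Z^\perp$, which is equivalent to $Z|C\subseteq X$.
- Otherwise, the coefficients form a nonzero vector of $Y^\perp=X$ supported in $C$. This vector spans $Z|C$, and again $Z|C\subseteq X$.

Let $S$ be the union of the split blocks of $\hat A$, so that $Z|S\subseteq X$. A block $B$ of $A$ that meets $S$ meets some block of $\hat A$ in exactly one term, and so is split. Every block of $\hat A$ that meets $B$ then does so in one term, and is split too. Hence $S$ is a union of blocks of $A$. Restriction to $S$ therefore preserves $K$ and $\Lambda^\perp$, so $\tilde Z|S\subseteq\tilde X$. Lemma 4d gives $S=\emptyset$.

By symmetry, the partitions agree. On a weighted block, the common value of $\mu_k$ lies in $F_k\cap F_l=\Bbbk$ for distinct terms $k,l$. On the objective block, $\mu_k=1$. This proves Lemma 4f.

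We now complete the proof of Theorem 4 in five steps.

*The correspondence within one term.* By (8) and Lemma 4f, $\hat\Theta_*=\Theta_*$. Since weighted blocks have at least two terms, $\Theta_*$ meets $\operatorname{span}(\omega_k^0,\omega_k^1)$ in $F\omega_k^1$. Thus Lemma 4c, (8) and (9) give

$$d\hat s_k=q_k\,ds_k+\varepsilon_k\omega_k^1,\qquad \hat\omega_k^1=(\mu_k/q_k)\,\omega_k^1 .$$

The first equation says that $\theta_{s_k}(\hat s_k)=\varepsilon_k\omega_k^1$. Applying $L_D$ with $Ds_k=0$ shows that $\varepsilon_k\in F_k$. The two equations can be rewritten as

$$\hat\xi_k=a_k\xi_k+b_k\eta_k,\qquad \hat\eta_k=c_k\xi_k+e_k\eta_k,\tag{10}$$

where

$$a_k=(\hat\alpha_k/\alpha_k)(q_k-\varepsilon_kf_k''),\qquad a_ke_k-b_kc_k=\mu_k\hat w_k/w_k=1 .\tag{11}$$

*The linear conditions.* Call a functional *tangent* if it annihilates every $\omega_B$. This notion is the same for both programs. By (7), it means that $\delta\xi\perp\Lambda$ and $\delta\eta\perp K$. Also $\delta\xi-\delta x\in K$ and $\delta\eta-\delta y\in\Lambda$. For tangent $\delta$ and $\delta^*$ it follows that

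$$\langle\delta\xi,\delta^*\eta\rangle=\langle\delta x,\delta^*y\rangle=\langle\delta u,\delta^*\nabla\varphi\rangle=\langle\delta\hat\xi,\delta^*\hat\eta\rangle .$$

Given $z\in\tilde Z$ and $y^*\in\tilde X^\perp$, Lemma 4c provides tangent functionals with $(\delta\xi,\delta\eta)=(z,0)$ and $(\delta^*\xi,\delta^*\eta)=(0,y^*)$. Hence $\langle z,y^*\rangle=\langle az,ey^*\rangle$, so

$$(ae-1)\tilde Z\subseteq\tilde X\subseteq\tilde Z .$$

Restriction to the support of $ae-1$ is a polynomial in this diagonal operator without constant term. Lemma 4d therefore gives $ae=1$, and (11) gives $bc=0$.

For functionals with $\delta\lambda=\delta\kappa=0$, (10) becomes

$$\delta\hat x=a\,\delta x+b\,\delta y,\qquad \delta\hat y=c\,\delta x+e\,\delta y .\tag{12}$$

Taking $\delta y=0$ gives $a(X+M\delta u)\subseteq\hat X+\hat M\delta u$. Taking $\delta u=0$ and $\delta x=0$ gives $a^{-1}Y\subseteq\hat Y$. Together these prove (ii) over $F$.

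*The roles of the blocks.* Take a functional internal to a weighted block $B$, with $\delta w_k=w_k$ on $B$. If $B$ were a constraint block of $A$ and a perspective block of $\hat A$, then (10) would give $\delta\hat y=-e\,(y|B)$. Since $\hat Y=eY$, we would have $y|B\in Y$. With the opposite roles we would have $\delta\hat x=-a\,(x|B)\in aX$, and so $x|B\in X$. Either inclusion gives a nonzero solution of (4). This proves (i).

*The scaling is constant.* Now $\hat\alpha_k/\alpha_k\in\Bbbk$, so $a_k\in F_k$ by (11). The subspaces and matrices in (ii) are defined over $\Bbbk$. Differentiating (ii) therefore gives

$$(Da/a)\,Z\subseteq X\qquad(D\in\mathcal D).$$

Suppose that $\nabla a_k\ne0$. By separation, $\nabla a_k/a_k$ differs from every other $\nabla a_l/a_l$. Choose $D$ so that $Da_k/a_k$ is nonzero and differs from every other $Da_l/a_l$. Restriction to $\{k\}$ is then a polynomial in $Da/a$ without constant term. Hence $x|\{k\}\in X$, which gives the contradiction $x_ky_k=0$. Thus $a\in\Bbbk^N$.

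*The terms.* Evaluating (10) on $\partial_1$ and $\partial_2$ shows that

$$b_k=0\ \Rightarrow\ \nabla\hat s_k=m_k\nabla s_k,\qquad c_k=0\ \Rightarrow\ m_k\nabla\hat p_k=\mu_k\nabla p_k .$$

One of these cases occurs, because $bc=0$. Since $\nabla\hat p_k=\hat f_k''\nabla\hat s_k$ and $\nabla p_k(u^\circ)\neq0$, either case gives $\nabla\hat s_k(u^\circ)\ne0$. This vector is parallel to $\nabla s_k(u^\circ)$ by Lemma 4e.

Finally, every functional satisfies $\langle\delta\hat x,\delta\hat y\rangle=\langle\delta u,\delta\nabla\varphi\rangle=\langle\delta x,\delta y\rangle$. By (12),

$$\sum_k a_kc_kz_k^2=0\quad(z\in Z),\qquad \sum_k b_ke_k(y_k^*)^2=0\quad(y^*\in Y).$$

Rigidity is unaffected by extending the field from $\Bbbk$ to $F$. A rigid term therefore has $b_k=c_k=0$. q.e.d.

### 3.3. Passage to finite order

Proof of Theorem 3. We first find $r$ and $Q$ for which agreement to order $r$ implies the following *pointwise conclusion*: $\hat A$ has $N$ terms, and for some numbering and some $a$, assertions (i) and (ii) hold, together with these relations at $u^\circ$.

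- For every term, $\nabla\mu_k=0$, and $\nabla\hat s_k$ is a nonzero multiple of $\nabla s_k$.
- For every rigid term, with $m_k=a_k\alpha_k/\hat\alpha_k$,

$$\nabla\hat s_k=m_k\nabla s_k,\qquad \nabla^2\hat s_k=m_k\nabla^2s_k,\qquad m_k\nabla\hat p_k=\mu_k\nabla p_k .\tag{13}$$

For fixed partitions and dimensions, this conclusion is a first-order formula in the language of fields. Its free variables are the entries of $M$, $\hat M$ and bases of the subspaces, together with finitely many Taylor coefficients of the two solutions.

Enumerate as $Q_1,Q_2,\dots$ the nonzero integer polynomials in the variables $f''',f^{(4)},\dots$. Choose $r_n\ge n+3$ so that $Q_1\cdots Q_n$ involves no derivative of order above $r_n$. Suppose that for every $n$ some pair of programs violates the pointwise conclusion for $r=r_n$ and $Q=Q_1\cdots Q_n$.

Fix a nonprincipal ultrafilter on the positive integers, and let $\Bbbk$ be the corresponding ultrapower of $\mathbb R$. The numbers of terms, the partitions, the roles and the dimensions are constant for almost all $n$. The base points and matrix entries define elements of $\Bbbk$. So does each Taylor coefficient of the terms and the solutions, since it exists for all large $n$.

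Each coefficient of (1), (2) and the equation $\varphi=\hat\varphi$ is a polynomial identity among finitely many of these quantities, and it holds for all large $n$. Łoś's theorem [12] says that a first-order formula holds in $\Bbbk$ exactly when it holds for almost all $n$. We thus obtain two formal programs with the same value, the first of which is separated.

For each $k$ and each fixed $q$, the inequality $Q_q[f_k]\ne0$ holds at the base point for all $n\ge q$. The derivatives of order at least three of the formal series $f_k$ are therefore algebraically independent over $\mathbb Q$. Theorem 4 gives the pointwise conclusion over $\Bbbk$. By Łoś's theorem it holds for almost all $n$, which is a contradiction. Suitable $r$ and $Q$ therefore exist, and (i) and (ii) are proved.

Now suppose that $\varphi=\hat\varphi$ near $u^\circ$. The remaining hypotheses are open conditions, so the pointwise conclusion holds at every nearby $u$. By continuity and separation, $\nabla\hat s_k(u)$ can be parallel only to $\nabla s_k(u)$. The numbering is thus the same at all these points, and (iii) follows.

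For a rigid term, the first equation of (13) defines a $C^1$ function $m_k(u)$. Differentiating it and comparing with the second equation gives $\nabla m_k=0$. Hence

$$\hat s_k=m_ks_k+\sigma_k,\qquad m_k\hat p_k=\mu_kp_k+\tau_k$$

for constants $\sigma_k$ and $\tau_k$. The values of $s_k$ fill an interval about $s_k(u^\circ)$. On that interval, the derivative of $\hat f_k(m_ks+\sigma_k)$ is $\mu_kf_k'(s)+\tau_k$. Integration gives (iv). q.e.d.
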